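# The Sharp Exponent of the Restricted Isometry Constant for Orthogonal Matching Pursuit on Typical Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we determine how large the restricted isometry constant $\delta_{K+1}$ may be if OMP is to recover most $K$-sparse signals in $K$ iterations. First, for any $\varepsilon>0$, large $K$ and $K^{-1/6+\varepsilon}\le t<1$, we build a matrix with $\delta_{K+1}=t$ on which OMP fails for all but a vanishing fraction of the signals on some support. Second, we prove that if $\delta_{K+1}\le K^{-1/6}(\ln K)^{-C_0}$, then on every support OMP recovers all but a fraction $e^{-c\ln^2K}$ of the signals. The exponent $1/2$ in the known sharp worst-case condition therefore becomes exactly $1/6$ for typical signals.

## 1. Introduction

We study the recovery of a $K$-sparse vector $x\in\mathbb R^n$ from
$$y=Ax,\tag{1}$$
where $A$ is a known real matrix with columns $A_j$. Orthogonal matching pursuit (OMP) is the following procedure.

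> **Algorithm 1 (OMP).** Start with $T^0=\emptyset$ and $\hat x^0=0$. For $k=0,\dots,K-1$:
> 1. choose $i_k$ maximizing $|\langle A_j,y-A\hat x^k\rangle|$ over $j$, and put $T^{k+1}=T^k\cup\{i_k\}$;
> 2. let $\hat x^{k+1}$ minimize $\|y-Au\|_2$ over the vectors $u$ supported on $T^{k+1}$.
>
> Return $\hat x^K$.

The restricted isometry constant $\delta_k$ [1] is the least $\delta$ with $|\|Au\|_2^2-\|u\|_2^2|\le\delta\|u\|_2^2$ for all $k$-sparse $u$.

Failure of OMP at $\delta_{K+1}=1/\sqrt K$ was shown in [2], [3]. Wen, Zhu and Li [4] obtained failure at every $\delta_{K+1}\in[1/\sqrt{K+1},1)$. These examples use one special signal, whose nonzero entries are equal.

On the positive side, the condition $\delta_{K+1}<1/(3\sqrt K)$ of [5] was relaxed in [2], [3], and then to $\delta_{K+1}\le1/(\sqrt K+1)$ in [4]. Mo [6] closed the gap with $\delta_{K+1}<1/\sqrt{K+1}$, and [7] extended this to noisy data. No larger bound can cover every signal. Known guarantees beyond it use extra iterations [8], [9], random matrices [10], or decaying coefficients [5], [11]. The closest in spirit is Schnass's average-case analysis [11], which assumes incoherence, random signs and decay.

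Here we keep Algorithm 1, an arbitrary matrix and an arbitrary support, and we assume only a bound on $\delta_{K+1}$. We show that discarding a superpolynomially small fraction of the signals raises the admissible order from $K^{-1/2}$ to $K^{-1/6}$, up to logarithms, and that $1/6$ is optimal. Some exceptional set is unavoidable by [4]. Both results are asymptotic in $K$.

## 2. Main Results

A *Gaussian signal on $S$* has independent $N(0,1)$ entries on $S$ and zeros elsewhere. OMP commutes with scaling, so the probabilities below are fractions of the unit sphere of $\mathbb R^S$. We state the counter example first.

**Theorem 1.** *For each $0<\varepsilon<1/6$ there are $K_0$ and $C$ with the following property. If $K\ge K_0$ and $K^{-1/6+\varepsilon}\le t<1$, then there is a matrix $A$ with $K+1$ columns and $\delta_{K+1}=t$ such that OMP fails in $K$ iterations on a Gaussian signal on $\{1,\dots,K\}$ with probability at least $1-C/\ln K$.*

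Its proof uses the estimates behind the sufficient condition, so it comes last.

**Theorem 2.** *There are absolute constants $c,C_0,K_0>0$ with the following property. Let $K\ge K_0$, and let $A$, of any dimensions, satisfy*
$$\delta_{K+1}\le K^{-1/6}(\ln K)^{-C_0}.\tag{2}$$
*Then for every $S$ with $|S|=K$, OMP recovers a Gaussian signal on $S$ in $K$ iterations with probability at least $1-e^{-c\ln^2K}$.*

The proof needs five lemmas. Running OMP on the true support is an idea from [10]. We also borrow the Rademacher–Menshov dyadic argument, Stein's integration by parts, and random-partition decoupling.

Let $K$ be large and $L=\ln K$. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le CL^CY$, with $C$ independent of $C_0$. An event is *very likely* if its probability is at least $1-e^{-cL^2}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and multiply vectors coordinatewise. Regard $x$ as a vector in $\mathbb R^S=\mathbb R^K$, and assume
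$$G=A_S^TA_S=I+\Delta,\qquad\|\Delta\|\le\delta,\qquad K^{-1/4}\le\delta\le K^{-1/6}L^{-C_0}.\tag{3}$$
Put $b=Gx$, $H=G^{-1}-I$, $Q=G^{-2}$ and $q_i=Q_{ii}$. A superscript $\circ$ deletes the diagonal. The matrices $H$, $Q-I$, $Q^\circ$, $\Delta^\circ$ have norm $O(\delta)$.

Run OMP on the columns in $S$ only. Almost surely there are no ties. For round $k$ define
$$g^k=b-G\hat x^k,\quad t_k=\|g^k\|_\infty,\quad\tau_k=\min_{l\le k}t_l,$$
$$p^k=\Delta\hat x^k,\quad z^k=\sum_{l<k}g^l_{i_l}e_{i_l},\quad w^k=\hat x^k-z^k.$$
Then
$$g_i^k=b_i-p_i^k\ \ (i\notin T^k),\qquad x-\hat x^k=g^k+Hg^k,\qquad p^k-p^l=H(g^k-g^l).\tag{4}$$
For a real function $f$ on an interval, let $V(f)^2$ be the supremum, over partitions, of the sum of squared increments. For vector functions put $\|f\|_V^2=\sum_iV(f_i)^2$.

**Lemma 1.** *On any interval $I$ of rounds, $\|Bf\|_V\lesssim\|B\|\|f\|_V$ for every matrix $B$. Moreover $V(w_i)\le V(p_i)$, and $\|p\|_V\lesssim\delta\|z\|_V\le\delta(\sum_{k\in I}t_k^2)^{1/2}$.*

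**Proof.** Every interval splits into $O(L)$ dyadic intervals. Hence $V(f_i)^2$ is at most $CL$ times the sum of the squared dyadic increments. There are $O(L)$ dyadic partitions, which gives the first claim.

If $i=i_l$, then $w_i^k=0$ for $k\le l$. For $k>l$, the equation $b_i=\hat x_i^k+p_i^k$ gives $w_i^k=p_i^l-p_i^k$. This proves the second claim. Finally, $p=\Delta z+\Delta w$ gives $\|p\|_V\lesssim\delta(\|z\|_V+\|p\|_V)$, and the last term is absorbed. ∎

Let $a_0\ge a_1\ge\cdots$ be the sorted values $|x_i|$, and let $k_1=K-\lceil1/\delta\rceil$. Let $k_*$ be the first $k\le k_1$ with $\|Hg^k\|_\infty>a_k/L^4$, or $k_1$ if there is none.

**Lemma 2.** *Very likely, for all $l\le k\le k_*$, both $t_k$ and $\tau_k$ equal $(1+O(L^{-3}))a_k$, and*
$$1/K\le\tau_k\le2L,\qquad\|p^k-p^l\|_\infty\le C\tau_l/L^3.$$

**Proof.** Gaussian and binomial tail bounds show that, very likely, $\|\Delta x\|_\infty\lesssim\delta$, $a_0\le L$, $a_{k_1}\asymp1/(\delta K)$, and every dyadic interval $[u,2u]$ with $L^2/K\le u\le1$ contains some $|x_i|$. In particular $a_{k+1}\ge a_k/L$ for $k<k_1$.

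Suppose $\|Hg^l\|_\infty\le2a_l/L^3$ for all $l\le k$. The numbers $m_l=\max_{i\notin T^l}|x_i|\ge a_l$ are nonincreasing. By (4), $|t_l-m_l|\le2m_l/L^3$ and $|x_{i_l}|\ge(1-4/L^3)m_l$. Thus $a_k\ge(1-4/L^3)m_k$, and $t_k=(1+O(L^{-3}))a_k$.

The supposition holds for $k<k_*$, and $k_*\ge1$ because $Hg^0=-\Delta x$. It extends to $k_*$, since $\|H(g^k-g^{k-1})\|\lesssim\delta t_{k-1}$ by Lemma 1. The remaining claims follow from (4). ∎

In particular, $p_i^*=\max_{k\le k_*}|p_i^k|$ satisfies $\|p^*\|_\infty=O(L^{-2})$, and $\|p^*\|\lesssim\delta\sqrt K$ by Lemma 1.

We now reveal the run in continuous time. In round $k$, a level $\ell$ falls continuously from $\infty$, say as the reciprocal of the time spent in the round. The round ends at the time $s_k$ when $\ell=t_k$, and then $i_k$ and $b_{i_k}$ are revealed. Let $\mathcal F_s$ be the information at time $s$. Put $p(s)=p^k$ during round $k$ and $\tau(s)=\min_{s'\le s}\ell(s')$. Let $s[a]$ be the first time at which $\tau=a$.

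The vector $p^k$ depends only on the revealed coordinates. So, given $\mathcal F_s$, the unselected coordinates of $b$ have density proportional to $e^{-b^TQb/2}$ on the box $\prod[D_i,U_i]$, where
$$U_i=\min_{s'\le s}(p_i+\ell)(s'),\qquad D_i=\max_{s'\le s}(p_i-\ell)(s').$$
Let $c_i$ and $\rho_i\le\tau$ be the centre and half-length of $[D_i,U_i]$. Define the *gap*
$$\gamma_i(s)=\sup_{s'\le s}\big(|p_i(s)-p_i(s')|-\tau(s')+\tau(s)\big).$$
Since $\ell\ge\tau$, and $\ell$ took the value $\tau(s)$ at some time up to $s$,
$$|U_i-p_i-\tau|,\quad|D_i-p_i+\tau|,\quad|c_i-p_i|,\quad|\rho_i-\tau|\ \le\ \gamma_i.\tag{5}$$
Up to time $s_{k_*}$, Lemma 2 gives $\gamma_i=O(\tau/L^3)$, and only times with $\tau(s')\le2\tau(s)$ contribute to $\gamma_i$. Also, on a time interval that starts at some $s[a]$ and on which $\tau$ falls by at most $\eta$,
$$\text{each of }U_i,D_i\text{ moves by at most }\eta+V(p_i).\tag{6}$$

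Let $N_i^\pm(s)$ indicate that $i$ has been selected with correlation of sign $\pm$. Let $f_i$ be the conditional density of $b_i$. By the hazard formula for marked point processes [12], $N_i^\pm-\Lambda_i^\pm$ is a martingale, where
$$d\Lambda_i^+=-f_i(U_i)\,dU_i,\qquad d\Lambda_i^-=f_i(D_i)\,dD_i$$
until $i$ is selected. Omitting the sign means summing over it.

For bounded predictable $\psi$, the process $\exp\sum(\int\psi\,dN-\int(e^\psi-1)\,d\Lambda)$ is a supermartingale. The sum runs over indices and signs. Hence, starting from any stopping time, each of the following holds at all later times with probability at least $1-2e^{-r}$:
$$\langle a,N\rangle\le2\langle a,\Lambda\rangle+r\|a\|_\infty\qquad(a\ge0\text{ fixed}),\tag{7}$$
$$\Big|\sum\int a\,d(N-\Lambda)\Big|\le\frac\lambda2\sum\int a^2\,d(N+\Lambda)+\frac r\lambda\qquad(a\text{ bounded predictable},\ \lambda>0\text{ fixed}).\tag{8}$$
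For (7) take $\psi=a/\|a\|_\infty$. For (8) take $\psi=\pm\lambda a-\lambda^2a^2/2$ and use $e^{u-u^2/2}\le1+u+u^2/2$.

Let $h(\tau)$ be the endpoint density of $N(0,1)$ conditioned on $[-\tau,\tau]$. Then $1/h(\tau)=\tau\int_{-1}^1e^{\tau^2(1-\xi^2)/2}d\xi$, so $\tau h(\tau)$ is decreasing and at most $1/2$.

**Lemma 3.** *Very likely, whenever $s\le s_{k_*}$, $\tau\le32L$ and $i$ is unselected, both $f_i(U_i)$ and $f_i(D_i)$ equal $h(\tau)\big(1+\tilde O(\delta+|p_i|+\gamma_i/\tau)\big)$.*

**Proof.** Given also all the other coordinates, $b_i$ has density proportional to $\exp(-q_iu^2/2-(Q^\circ b)_iu)$ on $[D_i,U_i]$. Dropping the linear term changes this density by a factor between $1/Z$ and $Z$, where $Z=\exp(64L\|Q^\circ b\|_\infty)$. The moment norm of order $L^2$ of $Z-1$ is $\tilde O(\delta)$. By Doob's inequality, very likely $\mathbb E[Z\mid\mathcal F_s]\le1+\tilde O(\delta)$ for all $s$. Jensen's inequality bounds $\mathbb E[1/Z\mid\mathcal F_s]$ from below.

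Without the linear term, the reciprocal of the density at $c_i\pm\rho_i$ is
$$\rho_i\int_{-1}^1\exp\big(q_i\rho_i^2(1-\xi^2)/2\pm q_ic_i\rho_i(1-\xi)\big)\,d\xi.$$
Compare this with $1/h(\tau)$, using (5) and $\tau(|p_i|+\gamma_i)=O(1)$. ∎

For fixed $v\in\mathbb R^K$ and $r\ge L^2$, say that a bound holds *with confidence $r$* if, within one very likely event not depending on $v$ or $r$, it fails with probability at most $K^Ce^{-r}$.

**Lemma 4.** *With confidence $r$, at all times $s_k$ with $k\le k_*$,*
$$\sum_i|v_i|\gamma_i\lesssim\tau_k\big(\delta^2\sqrt K\|v\|+r\|v\|_\infty\big).$$

**Proof.** Fix a dyadic $u$ and consider the rounds with $u\le\tau_k<2u$. Let $V_i$ be $V(p_i)$ over the rounds $l\le k_*$ with $u\le\tau_l\le32u$. Lemma 1 gives $\|(V_i)\|\lesssim\delta u\sqrt K$. We work within these rounds, from time $s[16u]$ on. There $\gamma_i\le V_i$.

*The compensator of $z$.* We first show $V(U_i-\tau)\le CV_i$. Put $F=U_i-\tau$ and let $s<s'$.

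- If $F(s')<F(s)$, then $p_i\le F(s')$ at the time in $[s,s']$ when $U_i(s')$ is attained.
- If $F(s')>F(s)$, then $\tau$ has decreased, and $p_i\ge F(s')$ at the time in $[s,s']$ when $\ell=\tau(s')$.

In computing $V(F)$ it suffices to use partitions with alternating increments. All increments but the first are then dominated by successive increments of $p_i$. The first is at most $3V_i$ by (5). The same argument applies to $D_i+\tau$, so $V(U_i+D_i)\le CV_i$.

The compensator of $z_i$ is $Y_i=\int\ell\,(d\Lambda_i^+-d\Lambda_i^-)$. Wherever an endpoint moves, $|\ell-\tau|\le\gamma_i$, and the total movement is at most $32u$. By Lemma 3, $Y_i$ differs from $-\int\tau h(\tau)\,d(U_i+D_i)$ by a process of total variation $\tilde O(u\delta+up_i^*+V_i)$. The weight $\tau h(\tau)$ is monotone and bounded, so by the second mean value theorem this integral has $V\le CV_i$. Thus $\|Y\|_V\lesssim\delta u\sqrt K$. Sampling at the ends of rounds and using Lemma 1,
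$$\|\Delta(Y+w)\|_V\lesssim\delta^2u\sqrt K.\tag{9}$$
The increments of $p$ are those of $\Delta(Y+w)$ plus those of the martingale $X=\Delta(z-Y)$.

*The martingale.* Let $\eta\le4u$ be one of $\delta^2u,2\delta^2u,4\delta^2u,\dots$. Choose $a\in\delta^2u\mathbb Z$ with $\tau_k+\eta<a\le\tau_k+2\eta$, and put $W_\eta=(s[a],s_k]$. There are only polynomially many triples $(u,\eta,a)$, and we take union bounds over them.

Let $n_\eta$ be the number of selections in $W_\eta$. By (6) and Lemmas 1 and 3,
$$\|\Lambda(W_\eta)\|\lesssim\sqrt K\eta/u+\delta\sqrt{n_\eta}.$$
By (7), very likely $n_\eta\le2\sqrt K\|\Lambda(W_\eta)\|+L^2$. As $\eta\ge\delta^2u$, these give $n_\eta\lesssim K\eta/u$ and $\|\Lambda(W_\eta)\|\lesssim\sqrt K\eta/u$.

Put $Z_{i,\eta}=\sum_j\Delta_{ij}^2(N_j+\Lambda_j)(W_\eta)$. Apply (8) with coefficients $\pm\Delta_{ij}\min(\ell,32u)$, with $L^2$ in place of $r$, and with $\lambda=4L^2/\eta$. The truncation has no effect before $s_{k_*}$. Very likely, the oscillation of $X_i$ on $W_\eta$ is at most $\eta/2+\tilde O(u^2Z_{i,\eta}/\eta)$.

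For each round $l$ contributing to $\gamma_i(s_k)$, use the smallest $\eta\ge\tau_l-\tau_k$. This yields
$$\gamma_i\lesssim\delta^2u+V\big((\Delta(Y+w))_i\big)+\sum_\eta u^2Z_{i,\eta}/\eta.$$
The matrix $(\Delta_{ij}^2)$ has row and column sums at most $\delta^2$. So $\alpha_j=\sum_i|v_i|\Delta_{ij}^2$ satisfies $\|\alpha\|\le\delta^2\|v\|$ and $\|\alpha\|_\infty\le\delta^2\|v\|_\infty$. By (7), with confidence $r$,
$$\sum_i|v_i|Z_{i,\eta}\le3\|\alpha\|\|\Lambda(W_\eta)\|+r\|\alpha\|_\infty\lesssim\delta^2\big(\|v\|\sqrt K\eta/u+r\|v\|_\infty\big).$$
Together with (9), this proves the lemma. ∎

**Lemma 5.** *With confidence $r$, for all $k\le k_*$,*
$$|\langle v,g^k\rangle|\lesssim\tau_k\big(\sqrt r\|v\|+r\|v\|_\infty+\delta r\|v\|+\delta^2\sqrt K\|v\|\big).$$

**Proof.** Condition on $\mathcal F_{s_k}$ and drop the index $k$. We may assume $\tau\le2L$. Define
$$\Omega_i(u,\rho)=q_i^{-1}\big(1-e^{q_i(u^2-\rho^2)/2}\big)_+.$$
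For $0\le\rho\le\tau$, this is at most $\tau^2/2$ and is $\tau$-Lipschitz in each variable. For unselected $i$ put $\omega_i=\Omega_i(b_i-c_i,\rho_i)$ and $\zeta_i=\omega_i(Qb)_i-\partial\omega_i/\partial b_i$. For selected $i$ put $\omega_i=\zeta_i=0$.

If $\tau\|a\|_\infty\le1/2$, the map $b\mapsto b-a\omega$ is a diffeomorphism of the box. Change variables, and use $Q\preceq2I$ and $\ln(1-u)\ge-u-u^2$ for $|u|\le1/2$. This gives
$$\mathbb E\big[e^{\langle a,\zeta\rangle}\mid\mathcal F_{s_k}\big]\le e^{(\tau^2+\tau^4)\|a\|^2}.\tag{10}$$
The same holds after conditioning on further coordinates on which $a$ vanishes.

Differentiating $\omega_i$ shows that, for unselected $i$,
$$g_i=\zeta_i+(1-q_i\omega_i)(c_i-p_i)-\omega_i\theta_i,\qquad\theta_i=q_ip_i+(Q^\circ b)_i.\tag{11}$$
By (10), $|\langle v,\zeta\rangle|\lesssim\tau(\sqrt r\|v\|+r\|v\|_\infty)$ with confidence $r$. The second term of (11) is controlled by (5) and Lemma 4. The index $i_k$ contributes at most $t_k\|v\|_\infty$. It remains to bound $\langle v\omega,\theta\rangle$.

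Since $\gamma_i\le2p_i^*$, (11) gives $\|g-\zeta\|\lesssim\delta\sqrt K$. On the unselected indices, $p=\Delta^\circ\hat x=\Delta^\circ(x-g-Hg)$. With $B=\Delta^\circ+Q^\circ$, the vector $\theta$ therefore equals $Bx-\Delta^\circ\zeta$ there, up to an error of norm $\tilde O(\delta^2\sqrt K)$. This error is acceptable.

For a uniformly random subset $J$ of the indices,
$$\langle v\omega,\Delta^\circ\zeta\rangle=4\,\mathbb E_J\sum_{i\in J,\ j\notin J}v_i\omega_i\Delta_{ij}\zeta_j.$$
Given $J$ and $b_J$, the coefficient vector of $\zeta$ is fixed and has norm at most $2\delta\tau^2\|v\|$. By (10) and Jensen's inequality in $J$, this term is $\tilde O(\tau\delta r\|v\|)$ with confidence $r$.

Finally, round $\tau$ down to a multiple $\tau'$ of $\delta$. For every $i$,
$$|\omega_i-\Omega_i(x_i,\tau')|\lesssim\tau(p_i^*+\delta).$$
For unselected $i$ this follows from (5) and $\|b-x\|_\infty\lesssim\delta$. For $i=i_l$ use instead $\Omega_i(b_i-p_i^l,\tau)=0$. Very likely $\|Bx\|_\infty\lesssim\delta$, and so
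$$\langle v\omega,Bx\rangle=\sum_iv_i\Omega_i(x_i,\tau')(Bx)_i+\tilde O(\tau\delta^2\sqrt K\|v\|).$$
For each fixed $\tau'$, decouple the last sum in the same way, now without conditioning on $\mathcal F_{s_k}$. Given $J$ and $x_J$, the decoupled sum is a centred Gaussian with standard deviation $O(\tau'^2\delta\|v\|)$. Jensen's inequality and a union bound over $\tau'$ and $k$ finish the proof. ∎

Apply Lemma 5 to the rows of $H$, with $r=L^2$. Very likely $\|Hg^k\|_\infty\lesssim\delta^3\sqrt K\,\tau_k$ for all $k\le k_*$. For large $C_0$ this is below $a_k/L^4$. Hence, very likely,
$$k_*=k_1,\qquad\|p^*\|_\infty\lesssim\delta^3\sqrt K.\tag{12}$$

**Proof of Theorem 2.** Let $\delta$ be the right side of (2). For $j\notin S$ put $v_j=G^{-1}A_S^TA_j$. The correlation of $A_j$ with the $k$th residual is $\langle v_j,g^k\rangle$. It suffices to prove $|\langle v_j,g^k\rangle|<t_k$ for all $j\notin S$ and $k<K$, since OMP then follows the restricted run.

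By [13, Lemma 2.1], $\|A_I^TA_J\|\le\delta$ for disjoint $I,J$ with $|I|+|J|\le K+1$. Thus $\|v_j\|\le2\delta$. Since $\|g^k\|\le\sqrt{K-k}\,t_k$, we need only treat $k\le k_1$ and $\|v_j\|\ge K^{-1/2}$.

Any set of at most $K$ vectors $v_j$ forms a matrix of norm at most $3\delta$, as one sees by halving both that set and $S$. So, for every $\xi$, fewer than $K$ indices satisfy $|\langle v_j,\xi\rangle|>3\delta\|\xi\|/\sqrt K$. This inequality holds if the component of $\xi$ along $v_j$ exceeds $10\delta/\|v_j\|$ and its orthogonal part has norm at most $\sqrt{2K}$. Averaging over a standard Gaussian $\xi$ gives, for the indices under consideration,
$$\sum_j\exp(-100\delta^2/\|v_j\|^2)\le CK.\tag{13}$$

The entries of $v_j$ larger than $\|v_j\|^2/\delta$ in modulus have $\ell_1$ norm at most $\delta$. Apply Lemma 5 to the remaining entries, with $r_j=L^2+100\delta^2/\|v_j\|^2\lesssim\delta^2/\|v_j\|^2$. We get
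$$|\langle v_j,g^k\rangle|\lesssim t_k\big(\delta+\delta^3/\|v_j\|+\delta^3\sqrt K\big)\lesssim t_kL^{-3C_0},$$
which is below $t_k$ for large $C_0$. By (13), $\sum_jK^Ce^{-r_j}\le e^{-cL^2}$. ∎

We turn to the counter example. As in [2], [4], we border the Gram matrix with one wrong column. The new part is a chain of layers inside the support. One selection in a small layer triggers a cascade of selections of the same sign, and the wrong column detects it.

**Proof of Theorem 1.** Constants may now depend on $\varepsilon$.

*Step 1: the matrix.* Put
$$M=\lfloor K^{\min(\varepsilon/16,\,1/1000)}\rfloor,\quad K_1=\lceil K^{1/3}\rceil M^{13},\quad\sigma=\frac1{MK_1}.$$
Take disjoint layers $0,\dots,R$ in $S$. Their sizes satisfy $K_a=K_{a-1}/M^2$ for odd $a$, and $K_a=M^4K_{a-1}$ for even $a\ge2$. Here $R$ is the largest even number with $K_R\le K/2$. Thus $R=O(1)$ and $K_R\ge K/(2M^2)$. For $1\le a\le R$ set
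$$\lambda_a=L^{4^{R-a}},\qquad\mu_a=\begin{cases}M^{11}\sigma,&a\text{ odd},\\M^2\sigma,&a\text{ even},\end{cases}\qquad d_a=\lambda_a/\mu_a.$$
Note that $d_a\ge K^{1/3}$ and $d_a/K_1\lesssim1/M$.

Choose a $K_a\times K_{a-1}$ zero-one matrix $E_a$, with row sums at most $2d_a$ and column sums at most $2d_aK_a/K_{a-1}$, such that
$$F_a=E_a-\frac{d_a}{K_{a-1}}\mathbf 1\mathbf 1^T\quad\text{satisfies}\quad\|F_a\|^2\lesssim d_a\max(1,K_a/K_{a-1}).$$
Independent Bernoulli entries achieve this. The sums are controlled by Chernoff's bound. The norm is controlled by the matrix Bernstein inequality [14]: independent centred entries bounded by $1$, with row and column variance sums at most $D\ge1$, give norm $O(L\sqrt D)$ with probability $1-o(1)$.

Let $\Delta$ be symmetric with blocks $\Delta_{a,a-1}=-\mu_aF_a$, their transposes, and zeros elsewhere. The squared block norms are $\tilde O(M^6\sigma)$ for even $a$ and $\tilde O(M^{11}\sigma)$ for odd $a$. So (3) holds with $\delta=M^6\sqrt\sigma\asymp K^{-1/6}/M$, and (12) gives $\|p^*\|_\infty\lesssim M^{-3}$.

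Let $\mathbf 1_R$ be the indicator of layer $R$, and take
$$A^TA=\begin{bmatrix}I+\Delta&\beta\mathbf 1_R/\sqrt{K_R}\\\beta\mathbf 1_R^T/\sqrt{K_R}&1\end{bmatrix}.$$
By continuity, some $\beta\in[t-\delta,t]$ puts this matrix at spectral distance exactly $t$ from $I$. It is then positive definite, so $A$ exists and $\delta_{K+1}=t$.

*Step 2: windows.* Consider the period of the restricted run during which $\tau$ falls from $1+1/M$ to $1$. Cut it at hitting times into $K_1$ windows $W_m$, in each of which $\tau$ falls by $\sigma$. Let $n_a^\pm$ and $\nu_a^\pm$ be the averages of $N_i^\pm(W_m)$ and $\Lambda_i^\pm(W_m)$ over layer $a$.

From now on, $\mathbb E$ also averages over $m$ and over any free index $i$ in its layer. We write $\mathbb E_m$ for conditional expectation at the start of $W_m$. A quantity is *negligible* if its mean absolute value is $\tilde O(\sigma/\sqrt M)$. All variables below have polynomially bounded second moments, so complements of very likely events can be ignored.

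Let $\varphi$ be the standard normal density at $1$ and let $\alpha=\mathbb P(|N(0,1)|\le1)$, so that $h(1)\alpha=\varphi$. Up to round $k_1$, index $i$ is selected when both $\ell$ and $\tau$ equal $|x_i|+\tilde O(M^{-3})$. During the period its sign is that of $x_i$. By Hoeffding's inequality, a fraction $\alpha+\tilde O(1/M)$ of each layer is unselected at any time of the period, and
$$\mathbb En_a^\pm=\mathbb E\nu_a^\pm=\varphi\sigma(1+\tilde O(1/M)).\tag{14}$$
By Lemma 3, the endpoint densities are $h(1)(1+\tilde O(1/M))$. Also $\mathbb E(n_a^\pm-\nu_a^\pm)^2=\mathbb E\nu_a^\pm/K_a$. Hence $n_a^\pm-\nu_a^\pm$ is negligible for $a\ne1$, where $\sigma K_a\ge M$.

Over the whole period, let $P$ be the largest root mean square of $V(p_i)$ in a layer. Adjacent sizes differ by at most a factor $M^4$, so Lemma 1 gives $P\lesssim\delta M^2(M^{-1/2}+P)$. Consequently,
$$\mathbb EV(p_i)^2\lesssim K_1M^{16}\sigma^2,\qquad\mathbb EV((\Delta w)_i)^2\lesssim K_1M^{32}\sigma^3.\tag{15}$$
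By (6), $\mathbb E\Lambda_i(W_m)^2\lesssim M^{16}\sigma^2$. Let $\psi$ be a vector on layer $a$ that is known at the start of $W_m$, with $\|\psi\|_\infty\le1$. Compensation and Cauchy–Schwarz give
$$\mathbb E|(F_a\Lambda^\pm(W_m))_i|+K_a^{-1}\mathbb E\langle|F_a^T\psi|,N(W_m)\rangle\lesssim\sqrt{d_a}\,M^9\sigma\le d_a\sigma/M.\tag{16}$$

In layer $a\ge1$ we have, during the period,
$$p_i=-\mu_a(F_a(N^+-N^-))_i+f_i'+f_i'',\tag{17}$$
where $f_i'$ has mean total variation $\tilde O(K_1\sigma/M)$ and $\mathbb EV(f_i'')^2\lesssim K_1\mu_a\sigma/M$. There are four contributions to check.

- Replacing the selected values by $\pm1$ makes a relative error $\tilde O(1/M)$. By the column sum bound, it goes into $f'$.
- For even $a$, layer $a+1$ contributes mean total variation $\tilde O(K_1\sigma/M^2)$, by the row sum bound. It goes into $f'$.
- For odd $a$, layer $a+1$ contributes mean $V^2$ of order $\tilde O(M^6\sigma\cdot M^4K_1\sigma)$, by Lemma 1. It goes into $f''$.
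- The term $\Delta w$ goes into $f''$, by (15).

In layer $0$ only the second and fourth contributions occur, so the oscillation of $p_i$ in a window is negligible. By (6), $(\nu_0^\pm-\varphi\sigma)_+$ is negligible. By (14), so are $\nu_0^\pm-\varphi\sigma$ and $n_0^\pm-\varphi\sigma$.

*Step 3: a coupling.* Let $J_1,\dots,J_\kappa$ count the selections in $W_m$ from disjoint sets of signed indices. Suppose that their compensators $\Theta_l$ satisfy
$$\mathbb E|\mathbb E_m\Theta_l-\pi|+\mathbb E(\Theta_l-\theta)_+\le Ce\pi,$$
where $e,\pi,\theta$ are parameters with $\pi\le\theta$ and $\kappa\theta\le e\le1$. Put $J=\sum J_l$. We claim that there are Bernoulli$(\pi)$ variables $\xi_l(m)$, independent of each other and of the history before the period, with
$$\mathbb E\,J1_{J\ge2}+\sum_l\mathbb E|J_l-\xi_l|\le C\kappa e\pi.\tag{18}$$

Stop $J$ when its compensator reaches $\kappa\theta$, obtaining $J'$. Then $\mathbb E(J-J')\le C\kappa e\pi$, and compensation gives $\mathbb EJ'(J'-1)\le2\kappa\theta\,\mathbb EJ'$. This bounds the first term. It follows that the conditional law of $(J_l)$ is within mean total variation distance $C\kappa e\pi$ of the product Bernoulli law. Maximal coupling, window by window, proves (18).

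*Step 4: each layer copies the preceding one.* We prove by induction on $a\ge1$ that
$$\mathbb E|\nu_a^\pm-n_{a-1}^\pm|\le C\sigma/\lambda_a.\tag{19}$$
Once this is known for $a=1$, Step 3 gives independent Bernoulli$(\varphi/M)$ variables $\chi^\pm(m)$ with
$$\mathbb E|n_1^\pm-\chi^\pm/K_1|\le C\sigma/\lambda_1.\tag{20}$$

Fix $a$, drop it from $\lambda_a,\mu_a,d_a$, and write $n=n_{a-1}$, $\nu=\nu_{a-1}$, $e=\lambda^{-4}$. Put $n_*^\pm=\varphi\sigma$ if $a=1$, and $n_*^\pm=\chi^\pm/K_1$ otherwise. In both cases $n_*^\pm\le1/K_1$. Step 2 and the induction hypothesis give
$$\mathbb E|n^\pm-n_*^\pm|+\mathbb E|\mathbb E_mn^\pm-\varphi\sigma|+\mathbb E(\nu^\pm-1/K_1)_+\le Ce\sigma.\tag{21}$$

For $i$ in layer $a$, the count $J_i^\pm=(E_aN^\pm(W_m))_i$ has compensator $d\nu^\pm+(F_a\Lambda^\pm(W_m))_i$. Sample $\lceil\lambda^4\rceil$ indices of layer $a$ independently and uniformly. By the column sum bound, neighbours shared by two sampled indices account for a fraction $\tilde O(1/M)$ of the mean counts, and we discard them. By (16) and (21), Step 3 applies with $\pi=d\varphi\sigma$ and $\theta=d/K_1$. It couples the sampled $J_i^\pm$ with independent variables $\xi_i^\pm$, with mean error $Ce\pi$ each.

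Let $\Gamma_i(m)=p_i+\tau-U_i\ge0$ at the start of $W_m$. We compare it with Lindley's queueing recursion [15]:
$$\bar\Gamma_i(0)=0,\qquad\bar\Gamma_i(m+1)=\big(\bar\Gamma_i(m)+\mu(\xi_i^--\xi_i^+)-(1-1/\lambda)\sigma\big)_+.$$
We claim that, for a random window and sampled index,
$$\mathbb P(\Gamma_i>\bar\Gamma_i+\mu/\lambda^2)\le C/\lambda^2.\tag{22}$$

If $s$ is the start of $W_m$, then $\Gamma_i\le\sup_{s'\le s}(p_i(s)-p_i(s')-\tau(s')+\tau(s))$. Times before the period matter for only a fraction $\tilde O(M^{-2})$ of the windows, because $\|p^*\|_\infty\lesssim M^{-3}$. For other $s'$, let $B$ be the block of windows from the one containing $s'$ to $W_{m-1}$.

The main term of (17) has window increments $\mu(J_i^--J_i^+)+\lambda(n^+-n^-)$. Replace $J$ by $\xi$ and $n$ by $n_*$. The expression under the supremum is then at most
$$\bar\Gamma_i(m)+\tilde O(\mu/M)+X(B)+\sqrt{Y(B)}-|B|\sigma/\lambda.$$
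Here $X(B)$ is the total variation of $f_i'$ on $B$ plus the sum over $B$ of
$$\mu\xi_i^+\xi_i^-+\sum_\pm\big(\mu|J_i^\pm-\xi_i^\pm|+\lambda|n^\pm-n_*^\pm|\big).$$
The quantity $Y(B)$ is twice the sum of $V^2$ on $B$ for $f_i''$ and for the walk $\lambda\sum(n_*^+-n_*^-)$. The term $\tilde O(\mu/M)$ covers $\sigma+2\lambda/K_1$ from the partial window.

The function $X$ is additive, with mean at most $C\lambda e\sigma$ per window. The function $Y$ is superadditive, with total mean $\tilde O(K_1\mu\sigma/M)$; for the walk, use the dyadic bound of Lemma 1. If $\Gamma_i>\bar\Gamma_i+\mu/\lambda^2$, then some such block has
$$X(B)\ge|B|\sigma/(2\lambda)\quad\text{or}\quad Y(B)\ge|B|\sigma\mu/\lambda^3.$$
Choose these blocks greedily from right to left. They are disjoint, and their total length bounds the number of these bad $m$. The mean bad fraction is thus at most $C\lambda^2e+\tilde O(1/M)$, which proves (22).

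The unreflected increments of $\bar\Gamma_i$ have mean $-(1-1/\lambda)\sigma$, while $\bar\Gamma_i\ge0$. So, over any number of initial steps, reflection adds at least $(1-1/\lambda)\sigma$ per step on average. In one step it adds in expectation at most
$$(\pi+2\sigma/\mu)\,\mathbb E(\mu-\bar\Gamma_i)_++\pi\sigma.$$
The law of $\bar\Gamma_i(m)$ increases stochastically with $m$. Continuing the recursion indefinitely, we conclude that $(\mu-\bar\Gamma_i(m))_+$ has mean at least $(1-C/\lambda)/(d\varphi)$ for every $m$.

Put $\psi_i=(\mu-\Gamma_i)_+$ if $i$ is unselected at the start of $W_m$, and $\psi_i=0$ otherwise. Let $\bar\psi$ be its average over layer $a$. For sampled $i$, (22) bounds $\psi_i$ below by
$$(\mu-\bar\Gamma_i)_+\,1_{\{i\text{ unselected at the start of the period}\}},$$
up to a mean error $C\mu/\lambda^2$. These variables lie in $[0,\mu]$ and are independent given the history before the period. Their sample mean therefore fluctuates by at most $\mu/\lambda^2$ in mean. Averaging over the sample, and using $d\mu=\lambda$ and $h(1)\alpha=\varphi$, we obtain
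$$\mathbb E(1-h(1)d\bar\psi)_+\le C/\lambda.\tag{23}$$

Suppose that $i$ stays unselected through $W_m$, with $J_i^+=1$ and $J_i^-=0$. Since $U_i\le p_i+\tau$ at the end of $W_m$, (17) shows that $U_i$ falls by at least $\psi_i-\lambda n^+$, minus the absolute increments of $f_i'$ and $f_i''$. On this event, these losses have mean at most $C\lambda e\sigma+\tilde O(\sigma/\sqrt M)$. For $n^+$ use (21) and $\pi/K_1\lesssim\sigma/M$, and for $f''$ use Cauchy–Schwarz. By (18) and (14), the remaining cases contribute at most $C\mu(e\pi+\sigma)$ to $\mathbb E\psi_iJ_i^+$.

By (16), the layer average of $\psi_iJ_i^+$ differs negligibly from $d\bar\psi n^+$. Hence
$$\mathbb E\big(h(1)d\bar\psi\,n^+-\nu_a^+\big)_+\le C\sigma/\lambda.$$
Since $\bar\psi$ is known at the start of $W_m$, (21) and (23) now give $\mathbb E(n^+-\nu_a^+)_+\le C\sigma/\lambda$. The two means agree up to a negligible amount by (14), so (19) follows for the sign $+$. The symmetry $x\mapsto-x$ gives the other sign.

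*Step 5: failure.* Let $Z_m$ be the increment of $\langle\mathbf 1_R,\hat x\rangle/K_R$ over $W_m$, and recall that $\hat x=z+w$. The contribution of $z$ differs negligibly from $n_R^+-n_R^-$.

If $i$ is selected during $W_m$, then $w_i$ changes by $\tilde O(M^{-3})$. If it was selected earlier, then $w_i$ changes by minus the increment of $p_i$. So the contribution of $w$ is negligible, by (15) and by (16) with $\psi$ the indicator of the earlier selections. From (19) and (20),
$$\mathbb E\,|Z_m-(\chi^+-\chi^-)/K_1|\le C\sigma/L.$$

Very likely $\chi^+\ne\chi^-$ in at least $\varphi K_1/M$ windows. If every $|Z_m|$ were below $1/(2K_1)$, the sum of these errors over $m$ would be at least $\varphi/(2M)$. Its expectation is at most $C/(ML)$. So, with probability at least $1-C/L$, some $|Z_m|\ge1/(2K_1)$.

The round $k$ at one of the two ends of that window then has $|\langle\mathbf 1_R,x-\hat x^k\rangle|\ge K_R/(4K_1)$. Therefore
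$$|\langle A_{K+1},y-A\hat x^k\rangle|\ge\frac{\beta\sqrt{K_R}}{4K_1}\ge cK^\varepsilon M^{-14}>2\ge t_k.$$
OMP selects column $K+1$ in this round or earlier, and so it cannot recover $x$ in $K$ iterations. ∎

## 3. Future Work

Theorems 1 and 2 fix the exponent $1/6$ but leave a factor $K^{o(1)}$ undetermined. It remains open whether the threshold is $K^{-1/6}$ times a power of $\ln K$, and which other coefficient distributions share this exponent.
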